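# When Is Fairness Best for Freshness? Blind OFDMA Scheduling under Nonlinear Age Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** An OFDMA scheduler without feedback decides when each user transmits and on how many sub-carriers. We ask whether a user should ever mix wide, reliable transmissions with narrow, unreliable ones. For identical users with independent packet errors, the answer depends on the penalty placed on the age $h$. If its derivative is a Bernstein function, then for every error curve the *regular* schedules, in which each user keeps one width and one period, are asymptotically optimal among blind schedules in large networks. For the penalty $h+\lambda h^p$ with $\lambda,p>0$, this conclusion holds in all systems if and only if $1\le p\le2$. For the penalty $h^p$, it holds on all sufficiently reliable links if and only if $p\ge1$. On suitably chosen links it fails by a factor that is unbounded as $p\to\infty$.

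**Index Terms:** Age of information, blind scheduling, OFDMA, finite blocklength, reflection positivity.

## I. Introduction

The age of information (AoI) [1] is a standard measure of how stale a receiver's knowledge is. With acknowledgments, serving the oldest user first minimizes the mean AoI of a symmetric network [2]. Without them, evenly spaced attempts are optimal for an energy-harvesting link with a fixed erasure probability [3], and cyclic schedules have been designed for many sources [4]. In these works the scheduler does not control the reliability of an attempt.

In orthogonal frequency division multiple access (OFDMA) it does, because the packet error rate (PER) depends on the number of sub-carriers assigned. Han, Zhu, Jiang, Sun and Schotten [5] proposed a blind scheduler that is fair in both time and frequency. It serves clusters of user equipment (UE) in round-robin (RR) order and splits the band evenly within each cluster. Their analysis concerns the mean AoI, and it optimizes the order, the split and the cluster size one at a time. It therefore leaves out schedules that vary width and timing together, for instance by placing a cheap attempt between two reliable ones.

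Such schedules cannot be dismissed in advance. Wegener and Jorswieck [6] study a single link that sends packets back to back. They show that mixing blocklengths can reduce even the mean AoI, and give sufficient conditions on the link under which it cannot. There the blocklength also fixes the spacing, whereas OFDMA lets width and spacing be chosen separately. Moreover, estimation and control costs are often nonlinear in the age [7], [8].

We therefore ask for which age penalties one width and one period per UE is optimal, whatever the error curve. Our results, for identical UEs with independent errors, are as follows.

*i)* If the penalty has a Bernstein derivative, we prove a lower bound for all blind schedules that regular schedules attain in the large-network limit. For age moments of order $1\le p\le2$ it has a simple form. Under two divisibility conditions, it makes clustered RR with the best cluster size exactly optimal in finite networks.

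*ii)* For the penalty $h+\lambda h^p$, the range $1\le p\le 2$ is sharp at both ends. Five sub-carriers suffice for a counterexample.

*iii)* For each $p\ge1$, the bound for $h^p$ holds when all PERs are below a threshold depending on $p$. No such threshold exists for $p<1$, and it cannot be dropped for large $p$.

The main proof uses reflection positivity [9], which Giuliani, Lebowitz and Lieb [10] applied to periodic minimizers in one dimension. Our kernel is negative semidefinite only on a hyperplane, so the reflection point must balance the two sides. Balancing before reflecting is also a known device; see [11]. The step specific to our problem is to show that optimal timing puts a balanced point in *every* gap between attempts. For the linear penalty, the resulting inequality amounts to the formula of Leinster and Willerton [12] for the magnitude of a finite subset of the line. We know of no earlier nonlinear version.

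Sec. II sets up the model. Sec. III gives the main theorem and its sharpness, and Sec. IV treats other moments. Sec. V works through an example and Sec. VI concludes. The longer proofs are in the appendices.

## II. System Model

There are $I$ UEs, $M$ sub-carriers, and slots of length $n$. We call $\rho\triangleq nI$ the *load*. An attempt occupies one slot and $b$ sub-carriers, where the *width* $b$ lies in a nonempty set $\mathcal B\subseteq\{1,\dots,M\}$. It carries a fresh packet and fails with probability $\varepsilon(b)\in[0,1)$.

The curve $\varepsilon$ is arbitrary. One example is the finite blocklength approximation [13] used in [5] for $\tau$-bit packets on a flat channel with signal-to-noise ratio $\gamma$:
$$
\varepsilon(b)=Q\!\left(\frac{(bnC_\gamma-\tau)\ln2}{\sqrt{bn\,(1-(1+\gamma)^{-2})}}\right),\qquad C_\gamma=\log_2(1+\gamma). \tag{1}
$$

A *blind schedule* $\pi$ gives each UE at most one attempt per slot, with total width at most $M$ in each slot. It may be randomized, but is independent of the channel. Given the schedule, the attempts of each UE fail independently. Cluster sizes and widths may change freely over time. A schedule is *regular* if every UE transmits at equal intervals and always with the same width.

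Let $h_i(t)$ be the time since the last delivery from UE $i$, with $h_i(0)=0$. This is the AoI minus the fixed delay $n$. A *penalty* is a continuous, strictly increasing, unbounded function $f$ on $[0,\infty)$ with $f(0)=0$ and at most polynomial growth. The cost of $\pi$ is
$$
J_f(\pi)=\liminf_{T\to\infty}\frac1{IT}\sum_{i=1}^I\int_0^T\mathbb E f(h_i(t))\,dt .
$$
For $f(h)=h$ this is the objective of [5] minus $n/2$.

A *system* is a tuple $(M,\mathcal B,\varepsilon,\rho)$. The large-network limit is $I\to\infty$ in a fixed system. For $f(h)=h^p$, fixing $\rho$ is only a normalization, since all costs scale as $\rho^p$.

## III. Analyses: Optimality of Regular Schedules

### A. The Cost of Regular Schedules

Put $F(y)=\int_0^yf$. By the renewal-reward theorem, a UE with PER $a$ and period $x$ has cost $R(a,x)/x$, where
$$
R(a,x)\triangleq\sum_{k\ge1}(1-a)^2a^{k-1}F(kx).
$$
Let $\mathcal R$ be the convex hull of the nonnegative integer vectors $(r_b)_{b\in\mathcal B}$ with $\sum_b br_b\le M$. Here $r_b$ counts attempts of width $b$ per slot. Define
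$$
v(z)\triangleq\inf\Big\{\sum_b r_bR(\varepsilon(b),x_b):\ r\in\mathcal R,\ x_b\ge0,\ \sum_br_bx_b=z\Big\},\qquad V_f\triangleq\frac{v(\rho)}\rho. \tag{2}
$$
For a multiplier $g>0$, which we suppress in the notation, put
$$
\Phi(y)\triangleq F(y)-gy,\qquad
\mu(a)\triangleq\min_{x\ge0}\,[R(a,x)-gx]=\min_{x\ge0}\sum_{k\ge1}(1-a)^2a^{k-1}\Phi(kx).
$$
The last equality uses $\sum_k(1-a)^2a^{k-1}k=1$. The following lemma is proved in Appendix A.

**Lemma 1.** *In every system and for every penalty:*

1. *Every regular schedule has cost at least $V_f$.*
2. *The infimum of the costs of regular schedules tends to $V_f$ as $I\to\infty$.*
3. *For some $g>0$, we have $\sum_br_b\mu(\varepsilon(b))\ge\rho(V_f-g)$ for all $r\in\mathcal R$.*

We say that *regularity is optimal* in a system if $J_f(\pi)\ge V_f$ for every $I$ and every blind schedule $\pi$.

### B. Reduction to a Single UE

Consider attempts $0,1,\dots,N$ separated by gaps $x_1,\dots,x_N\ge0$. The two end attempts are certain to succeed, so $a_0=a_N=0$. The other PERs form a *word* $\sigma=(a_1,\dots,a_{N-1})$ with letters in $[0,1)$. The expected sum of $\Phi$ over the intervals between consecutive successes is
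$$
\mathcal E(\sigma,x)=\sum_{0\le i<j\le N}(1-a_i)(1-a_j)\Big(\prod_{i<k<j}a_k\Big)\Phi(x_{i+1}+\dots+x_j). \tag{3}
$$
We call a pair $(i,j)$ a *window*. The *excess* of the word is
$$
X(\sigma)\triangleq\min_{x\ge0}\mathcal E(\sigma,x)-\mu(0)-\sum_{k=1}^{N-1}\mu(a_k).
$$
The minimum is attained with all gaps at most $y_*\triangleq f^{-1}(g)$, because $\Phi$ increases on $[y_*,\infty)$. The empty word has excess zero.

**Lemma 2.** *If $X(\sigma)\ge0$ for every $g>0$ and every word with letters in $\varepsilon(\mathcal B)$, then regularity is optimal.*

*Proof.* Take $g$ from Lemma 1 and condition on the schedule. Add certain attempts at times $0$ and $T$ to those of UE $i$. Then
$$
\int_0^T\mathbb Ef(h_i(t))\,dt=gT+\mathcal E\ge gT+\mu(0)+\sum\mu(\varepsilon(b)),
$$
where the sum is over the actual attempts of UE $i$ completed by time $T$. Now sum over $i$. The attempts in each of the $\lfloor T/n\rfloor$ slots contribute at least $\rho(V_f-g)$. Divide by $IT$, average over the schedule, and let $T\to\infty$. ∎

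### C. Optimality for Every Error Curve

A *Bernstein function* [14] is a function of the form
$$
K(y)=c_0+c_1y+\int_0^\infty(1-e^{-uy})\,\nu(du), \tag{4}
$$
where $c_0,c_1\ge0$ and $\nu$ is a positive measure with $\int\min(1,u)\,\nu(du)<\infty$. The penalties $h^p$ for $1\le p\le2$ and $(1+h)\ln(1+h)$ have Bernstein derivatives, as do their positive combinations.

**Theorem 1.** *If $f'$ is a Bernstein function, then $X(\sigma)\ge0$ for every word and every $g>0$. Consequently, regularity is optimal in every system.*

The proof, given in Appendix B, has three steps.

1. Under optimal timing, every gap contains a point from which the last success and the next success have equal expected penalty.
2. Reflecting the two halves at that point does not increase the excess on average.
3. The excess of a mirrored word is then concave in the length of its central run. It is also bounded, which forces it to be nondecreasing.

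For powers, define
$$
w_p(a)\triangleq\Big(\sum_{k\ge1}(1-a)^2a^{k-1}k^{p+1}\Big)^{-1/p},\qquad
W_p\triangleq\max\sum_{j}w_p(\varepsilon(b_j)),
$$
where the maximum is over all lists of widths with $\sum_jb_j\le M$. In particular,
$$
w_1(a)=\frac{1-a}{1+a},\qquad w_2(a)=\frac{1-a}{\sqrt{1+4a+a^2}}.
$$
For $f(h)=h^p$ we have $R(a,x)=x^{p+1}/((p+1)w_p(a)^p)$. Hölder's inequality in (2) then gives, for every $p>0$,
$$
V_{h^p}=\frac1{p+1}\Big(\frac{\rho}{W_p}\Big)^p. \tag{5}
$$
Let $b^*\in\mathcal B$ maximize $w_p(\varepsilon(b))/b$.

**Corollary 1.** *For $1\le p\le2$ and $f(h)=h^p$, every blind schedule has cost at least (5). If $b^*$ divides $M$ and $l=M/b^*$ divides $I$, then RR with clusters of size $l$ and equal widths $b^*$ is exactly optimal among all blind schedules.*

*Proof.* The bound is Theorem 1. Under the divisibility conditions, $W_p=l\,w_p(\varepsilon(b^*))$, and every UE has period $\rho/l$. Its cost therefore equals (5). ∎

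**Remark 1.** Without divisibility, (5) is approached as follows. Split the band into fixed sub-bands $b_j$ attaining $W_p$. On sub-band $j$, run RR over a fraction $w_p(\varepsilon(b_j))/W_p$ of the UEs. A UE with a less reliable sub-band is served more often, and all UEs have the same cost in the limit.

### D. Sharpness

Let $\mathsf S_a$ be the system with $M=5$, $\mathcal B=\{2,3\}$, $\varepsilon(2)=a$ and $\varepsilon(3)=0$, at a load to be specified. For even $I$, the *alternating schedule* gives UE $i$ three sub-carriers in the slots congruent to $i$ modulo $I$. It gives that UE two sub-carriers in the slots congruent to $i+I/2$.

**Theorem 2.** *Fix $\lambda,p>0$ and let $f(h)=h+\lambda h^p$. Regularity is optimal in every system if and only if $1\le p\le2$. For every other $p$, there is a load at which the alternating schedule in $\mathsf S_{1/2}$ has cost below $V_f$, by a margin independent of the even number $I$.*

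The proof is in Appendix C. It also shows that the failure occurs in systems where every width divides $M$.

## IV. Extension: Other Moments of the Age

The Bernstein condition is not necessary when all attempts are reliable.

**Theorem 3.** *Let $f(h)=h^p$.*

1. *If $p\ge1$, there is $a_p\in(0,1)$ such that regularity is optimal in every system with $\max_{b\in\mathcal B}\varepsilon(b)\le a_p$.*
2. *If $0<p<1$, the alternating schedule in $\mathsf S_a$ has cost below $V_f$ for all sufficiently small $a>0$.*

The model of [5] admits PERs up to $1/2$. For long packets, however, the unreliable widths save too little bandwidth to matter.

**Corollary 2.** *For every $p\ge1$ there is $\tau_p$ with the following property. Let $\varepsilon$ be given by (1), let $\mathcal B=\{b\le M:\varepsilon(b)\le1/2\}$, and put $b_0=\tau/(nC_\gamma)$. If $\tau\ge\tau_p$ and $\tau_p\le b_0\le M/2$, then every blind schedule satisfies*
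$$
J_{h^p}(\pi)\ge\frac1{p+1}\left(\frac{\rho\,b^*}{M\,w_p(\varepsilon(b^*))}\right)^p .
$$
*Clustered RR attains this bound when $b^*$ divides $M$ and $M/b^*$ divides $I$.*

For high moments, some restriction on the error curve is unavoidable.

**Theorem 4.** *For each $p\ge1$ there is a system with $M=11$ and two widths, and a blind schedule $\pi_p$ for every $I$ divisible by $17$, such that*
$$
\limsup_{p\to\infty}\big(J_{h^p}(\pi_p)/V_{h^p}\big)^{1/p}\le\frac{352}{357}<1 .
$$
*The cost of $\pi_p$ does not depend on $I$.*

Theorem 3 and Corollary 2 are proved in Appendix D, and Theorem 4 in Appendix E.

## V. Numerical Evaluation

Table I evaluates the cost formulas in $\mathsf S_{1/2}$ with $\rho=1$ and even $I$. The second row applies the rule of [5], which hands out leftover sub-carriers at random. Each UE then has period $1/2$ and PER $1/4$.

**Table I.** Average of $h^p$ in $\mathsf S_{1/2}$.

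| Schedule | $p=1/2$ | $p=1$ | $p=2$ |
|---|---|---|---|
| RR, one UE per slot | 0.6667 | 0.5000 | 0.3333 |
| RR, two UEs per slot, random leftover | 0.5890 | 0.4167 | 0.3056 |
| Alternating | **0.5690** | **0.3750** | 0.2083 |
| Regular limit $V_f$ | 0.5698 | **0.3750** | **0.2043** |

By Corollary 1, no blind schedule improves on the last row for $p=1$ or $p=2$. The random rule exceeds these values by about 11% and 50%. Alternation wins narrowly at $p=1/2$, ties at $p=1$, and loses at $p=2$.

## VI. Conclusion

For identical UEs with independent errors and a penalty with Bernstein derivative, one width and one period per UE is asymptotically optimal on every error curve. When the mean age is combined with a $p$-th moment, this universal optimality holds exactly for $1\le p\le2$. For the pure moment $h^p$ on arbitrary error curves, we have proved it on $[1,2]$ and disproved it for $p<1$ and for all large $p$. We have not determined where it first fails above $2$.

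## Appendix A: Proof of Lemma 1

The function $R(a,\cdot)$ is finite, continuous and convex. Since $F(kx)\ge kF(x)$, we also have $R(a,x)\ge F(x)=R(0,x)$.

*Part 1.* Let UE $i$ have width $b_i$ and period $y_i$. The vector with entries $r_b=\sum_{i:b_i=b}n/y_i$ is a time average of slot allocations, so it lies in $\mathcal R$. Let $x_b$ be the mean of the corresponding $y_i$ with weights $n/y_i$. Then $\sum_br_bx_b=\rho$, and Jensen's inequality gives
$$
J_f=\frac1\rho\sum_i\frac n{y_i}R(\varepsilon(b_i),y_i)\ge\frac1\rho\sum_br_bR(\varepsilon(b),x_b)\ge V_f .
$$

*Part 2.* By continuity, we may take a nearly optimal $(r,x)$ in (2) with $r$ the average of $L$ feasible integer vectors. Repeat these $L$ slot allocations as a frame. It contains $Lr_b$ blocks of width $b$. Let $\lceil x_b/(nL)\rceil$ UEs take turns on each such block.

This provides at least $I$ places, and surplus places stay empty. As $n=\rho/I\to0$, the periods tend to $x_b$. The limiting cost is thus at most $\rho^{-1}\sum_br_bR(\varepsilon(b),x_b)$.

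*Part 3.* Two feasible points in (2) can be mixed by averaging their rates and taking rate-weighted means of their periods. Hence $v$ is convex. It is finite, with $v(0)=0$ and $v(\rho)\ge MF(\rho/M)>0$, so it has a subgradient $g>0$ at $\rho$.

For any $r\in\mathcal R$ and $x\ge0$, put $z=\sum_br_bx_b$. Then
$$
\sum_br_b[R(\varepsilon(b),x_b)-gx_b]\ge v(z)-gz\ge v(\rho)-g\rho .
$$
Minimize over $x$. ∎

## Appendix B: Proof of Theorem 1

Write $\bar\alpha$ for the reversal of a word $\alpha$, and $a^{[m]}$ for a run of $m$ letters $a$. The following lemma holds for every penalty.

**Lemma 3.** *For fixed $\alpha$ and $a$, the sequence $X(\alpha a^{[m]}\bar\alpha)$ is bounded in $m$.*

*Proof.* It suffices to consider gaps in $[0,y_*]$. Let $\hat a<1$ be the largest letter. A window of $k$ gaps has weight at most $\hat a^{k-1}$ in (3), and its value of $|\Phi|$ is bounded by a polynomial in $k$. The windows with an end outside the run therefore contribute $O(1)$ in total.

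Let $z_1,\dots,z_{m-1}$ be the gaps inside the run. Set $z_m=0$ and extend with period $m$. The remaining windows contribute
$$
\sum_{k\ge1}(1-a)^2a^{k-1}\sum_{i=1}^{m-k}\Phi(z_i+\dots+z_{i+k-1}).
$$
Extending each inner sum to $i=m$ adds at most $k$ terms, and changes the total by $O(1)$. By Jensen's inequality, the extended inner sum is at least $m\Phi(k\bar z)$, where $\bar z$ is the mean gap. Hence $\mathcal E\ge m\mu(a)-O(1)$.

Conversely, taking all gaps equal to a minimizer in the definition of $\mu(a)$ gives $\mathcal E=m\mu(a)+O(1)$. ∎

Now let $K=f'$ be a Bernstein function. Fix a word $\sigma$ and minimizing gaps $x$.

**Step 1: every gap contains a balanced point.** Let $L_j$ be the distance from attempt $j-1$ back to the last success among attempts $0,\dots,j-1$. Let $U_j$ be the distance from attempt $j$ forward to the first success among attempts $j,\dots,N$. These variables are bounded and independent. Minimality gives
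$$
D_j\triangleq\frac{\partial\mathcal E}{\partial x_j}=\mathbb Ef(L_j+x_j+U_j)-g\ge0,
$$
with equality if $x_j>0$. We claim that
$$
\mathbb Ef(L_j)\le\mathbb Ef(x_j+U_j),\qquad 1\le j\le N. \tag{6}
$$

This holds for $j=1$, since $L_1=0$. Assume it for some $j<N$, and put $Y=L_j+x_j$ and $Z=x_{j+1}+U_{j+1}$. Conditioning on the outcome of attempt $j$ gives
$$
\mathbb Ef(L_{j+1})=a_j\mathbb Ef(Y),\qquad \mathbb Ef(U_j)=a_j\mathbb Ef(Z),
$$
$$
D_{j+1}-D_j=(1-a_j)\big(\mathbb Ef(Z)-\mathbb Ef(Y)\big).
$$
If $x_j>0$, then $D_j=0\le D_{j+1}$, so $\mathbb Ef(Y)\le\mathbb Ef(Z)$. If $x_j=0$, the induction hypothesis gives $\mathbb Ef(Y)\le\mathbb Ef(U_j)\le\mathbb Ef(Z)$. In both cases $\mathbb Ef(L_{j+1})\le\mathbb Ef(Z)$, which proves (6).

Reversing time gives $\mathbb Ef(U_j)\le\mathbb Ef(L_j+x_j)$. By continuity, for each $j$ there is $\theta\in[0,x_j]$ such that
$$
A\triangleq L_j+\theta\quad\text{and}\quad B\triangleq U_j+x_j-\theta\quad\text{satisfy}\quad\mathbb Ef(A)=\mathbb Ef(B). \tag{7}
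$$

**Step 2: reflection.** Let $A',B'$ be independent copies of $A,B$, and put $\Delta(s)=\mathbb P(A>s)-\mathbb P(B>s)$ for $s\ge0$. The identity
$$
\Phi(y+z)=\Phi(y)+\Phi(z)+\int_0^y\!\!\int_0^zK(s+t)\,ds\,dt
$$
shows that
$$
H\triangleq\mathbb E\Phi(A+A')+\mathbb E\Phi(B+B')-2\,\mathbb E\Phi(A+B)=\iint K(s+t)\Delta(s)\Delta(t)\,ds\,dt .
$$

Let $c=\int\Delta$, and let $\eta(ds)=\Delta(s)\,ds-c\,\delta_0(ds)$. This signed measure has compact support and total mass zero. By (4),
$$
\iint K(s+t)\,\eta(ds)\,\eta(dt)=-\int\Big(\int e^{-us}\eta(ds)\Big)^2\nu(du)\le0 .
$$
The left side equals $H-2c\int K\Delta+c^2K(0)$. By (7), $\int K\Delta=\mathbb Ef(A)-\mathbb Ef(B)=0$. Since $K(0)\ge0$, we obtain $H\le0$.

Write $\sigma=\alpha\beta$ with $\alpha=(a_1,\dots,a_{j-1})$. Split (3) as $\mathcal E_-+\mathcal E_++\mathbb E\Phi(A+B)$, where $\mathcal E_-$ and $\mathcal E_+$ collect the windows to the left and right of gap $j$.

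The word $\alpha\bar\alpha$ with gaps $(x_1,\dots,x_{j-1},2\theta,x_{j-1},\dots,x_1)$ has value $2\mathcal E_-+\mathbb E\Phi(A+A')$. Similarly, $\bar\beta\beta$ with middle gap $2(x_j-\theta)$ has value $2\mathcal E_++\mathbb E\Phi(B+B')$. The $\mu$ terms of these two words sum to twice those of $\sigma$. Thus $H\le0$ gives
$$
2X(\alpha\beta)\ge X(\alpha\bar\alpha)+X(\bar\beta\beta) \tag{8}
$$
for all words $\alpha$ and $\beta$, including empty ones.

**Step 3: induction on the word.** Fix $\alpha$ and a letter $a$, and put $s_m=X(\alpha a^{[2m]}\bar\alpha)$. For $m\ge1$, apply (8) with the cut after $\alpha a^{[m-1]}$. This gives $2s_m\ge s_{m-1}+s_{m+1}$.

By Lemma 3, this concave sequence is bounded below, so it is nondecreasing. In particular, $X(\alpha aa\bar\alpha)\ge X(\alpha\bar\alpha)$. Starting from the empty word and adding one letter at a time, we get $X(\sigma\bar\sigma)\ge0$ for every $\sigma$.

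Finally, (8) with empty $\beta$ gives $2X(\sigma)\ge X(\sigma\bar\sigma)\ge0$. Lemma 2 completes the proof. ∎

## Appendix C: Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, we first show that in $\mathsf S_a$, for any penalty,
$$
v(z)=\min_{0\le x\le z}\,[F(x)+R(a,z-x)]. \tag{9}
$$
The rates $r_2=r_3=1$ attain the right side. Any feasible rates satisfy $r_3\le1$ and $r_2+r_3\le2$. Treat any rate of narrow attempts in excess of $1$ as error-free, which cannot increase the objective. Pad both rates to $1$ with terms of period zero. Jensen's inequality then gives (9).

Let $p\notin[1,2]$. Rescaling time by a factor $c$ replaces $\lambda$ by $\lambda c^{p-1}$, up to a common factor in all costs. It therefore suffices to treat $\rho=4$ and all small $\lambda$.

For $a=1/2$ and $\lambda=0$, the unique minimizer in (9) is $x=3$. Under the penalty $h^{q-1}$, the cost of this regular design, multiplied by $4q$, is $3^q+\sum_k2^{-k-1}k^q$.

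Under the alternating schedule, each period of length $4$ consists of two intervals of length $2$ or one of length $4$, with equal probability. Its cost, multiplied by $4q$, is $2^q+4^q/2$. The difference is
$$
d(q)=3^q+\sum_{k\ge1}2^{-k-1}k^q-2^q-\tfrac12\,4^q .
$$
For $q=0,1,2,3,4$, the series equals $\frac12,1,3,13,75$. Hence
$$
d(0)=d(1)=d(2)=d(3)=0,\qquad d(4)=12 .
$$

We now use the argument behind Descartes' rule of signs. The coefficients of $1^q,2^q,3^q,\dots$ in $d$ have signs $+,-,+,-,+,+,\dots$. Apply the operators $\frac{d}{dq}-\ln c$ for $c=\frac32,\frac52,\frac72,\frac92$. The resulting series has only positive coefficients, and so has no real zero.

By Rolle's theorem, each operator lowers the number of real zeros, counted with multiplicity, by at most one. So $0,1,2,3$ are the only real zeros of $d$, and they are simple. Therefore $d>0$ on $(1,2)\cup(3,\infty)$, and in particular $d(p+1)>0$.

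As $\lambda\downarrow0$, the minimizers in (9) converge to $3$, by compactness and uniqueness. The mean-age terms of the two designs agree because $d(2)=0$. It follows that
$$
V_f-J_f(\text{alternating})=\lambda\,\frac{d(p+1)}{4(p+1)}+o(\lambda)>0
$$
for small $\lambda$. Neither term on the left depends on $I$. ∎

**Widths that divide $M$.** Fix such a $\lambda$, and let $J$ be the cost of alternation. By Lemma 1(3), some $g>0$ satisfies
$$
J<g+\tfrac14\big(\mu(0)+\mu(\tfrac12)\big).
$$
Here $\mu(0)<\mu(\frac12)<0$. For large $\xi$, take two widths $b'=\lceil-\xi\mu(0)\rceil$ and $b''=\lceil-\xi\mu(\frac12)\rceil$, with PERs $0$ and $\frac12$. Let $M=b'b''(b'+b'')$ and $\rho=4b'b''$.

If $2b'b''$ divides $I$, then $b'b''$ equal groups of UEs can alternate in parallel, at cost $J$. On the other hand, $\mu(\varepsilon(b))\ge-b/\xi$ for both widths. Thus (2) gives $V_f\ge g-(b'+b'')/(4\xi)$, which exceeds $J$ for large $\xi$.

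## Appendix D: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $p>0$. By scaling, take $g=1$, so that $\Phi(y)=y^{p+1}/(p+1)-y$. Write $\mathcal M(\sigma)=\min_x\mathcal E(\sigma,x)$. Constants $C$ depend only on $p$.

**Step 1: analyticity, uniformly in the length.** The weights of the windows containing a given gap sum to one. The stationarity equations can therefore be written as
$$
x_j^p=1-G_j(a,x).
$$
Here $G_j$ consists of $((1-a_{j-1})(1-a_j)-1)x_j^p$ and the weighted $p$-th powers of the lengths of the longer windows containing gap $j$.

Allow complex values with $\|a\|_\infty\le\delta\le\frac12$ and $\|x-\mathbf 1\|_\infty\le\frac12$. At most $k$ windows of $k$ gaps contain gap $j$. Each has weight at most $\frac94\delta^{k-1}$ in modulus. Its length has real part at least $k/2$ and modulus at most $3k/2$. Hence
$$
|G_j|+\sum_i|\partial G_j/\partial x_i|\le C\delta .
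$$

For a small $\delta$ independent of $N$, the map $x\mapsto((1-G_j)^{1/p})_j$ is thus a contraction of the polydisc $\|x-\mathbf 1\|_\infty\le\frac12$. Its fixed point is holomorphic in $a$, being a uniform limit of iterates. For real $a\ge0$ it is real and stationary, so it minimizes the convex function $\mathcal E$. Therefore $\mathcal M$ extends holomorphically to $\|a\|_\infty<\delta$, with $|\mathcal M|\le CN$.

**Step 2: the Taylor series is local.** A certain success splits the problem, so $\mathcal M(\alpha0\beta)=\mathcal M(\alpha)+\mathcal M(\beta)$. It follows that only monomials in consecutive variables occur. It also follows that the coefficient $c_\kappa$ of $a_{i+1}^{\kappa_1}\cdots a_{i+m}^{\kappa_m}$, with all $\kappa_j\ge1$, depends on neither $i$ nor $N$.

There are $2^{k-1}$ such tuples $\kappa$ of degree $|\kappa|=k$. Cauchy's estimate with $N=m+1$ gives $|c_\kappa|\le C(k+1)\delta^{-k}$. Padding the word with zeros, we have
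$$
\mathcal M(\sigma)=N\mu(0)+\sum_\kappa c_\kappa\sum_{i\in\mathbb Z}a_{i+1}^{\kappa_1}\cdots a_{i+m}^{\kappa_m}.
$$

Apply this to constant words, divide by $N$, and let $N\to\infty$. Lemma 3 gives $\mu(a)=\mu(0)+\sum_\kappa c_\kappa a^{|\kappa|}$ for $0\le a<\delta/2$. Consequently, for words with letters below $\delta/2$,
$$
X(\sigma)=-\sum_\kappa c_\kappa\sum_{i\in\mathbb Z}\psi_\kappa(a_{i+1},\dots,a_{i+m}),\qquad
\psi_\kappa(z)\triangleq\sum_j\frac{\kappa_j}{|\kappa|}z_j^{|\kappa|}-\prod_jz_j^{\kappa_j}.
$$

**Step 3: the leading term.** Let $\hat a\le\delta/4$ be the largest letter, and put $\Gamma=\sum_i(a_{i+1}-a_i)^2$. Tuples with $m=1$ contribute nothing. The tuple $(1,1)$ contributes $-c_{11}\Gamma/2$.

For degree $k\ge3$, the function $\psi_\kappa$ and its gradient vanish on the diagonal. On $[0,\hat a]^m$, the absolute values of its second derivatives sum to at most $2k^2\hat a^{k-2}$. Taylor's theorem and the Cauchy–Schwarz inequality give
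$$
|\psi_\kappa(z)|\le k^3\hat a^{k-2}\sum_{j<m}(z_{j+1}-z_j)^2 .
$$
The sum over $i$ is then at most $k^4\hat a^{k-2}\Gamma$ in absolute value. Summing over $\kappa$ yields
$$
\big|X(\sigma)+\tfrac12c_{11}\Gamma\big|\le C\hat a\,\Gamma. \tag{10}
$$

To find $c_{11}$, take $N=3$ in (3) and differentiate at $a=0$, $x=\mathbf1$. The Hessian in $x$ is $p$ times the identity, and
$$
\partial_{a_1}\partial_{a_2}\mathcal E=\Phi(3)-2\Phi(2)+\Phi(1),
$$
$$
\partial_{a_1}\nabla_x\mathcal E=\Phi'(2)(1,1,0),\qquad
\partial_{a_2}\nabla_x\mathcal E=\Phi'(2)(0,1,1).
$$
Implicit differentiation gives
$$
\begin{aligned}
c_{11}&=\Phi(3)-2\Phi(2)+\Phi(1)-\Phi'(2)^2/p\\
&=p\int_0^1\!\!\int_0^1\big[(1+s+t)^{p-1}-(1+s+t+st)^{p-1}\big]\,ds\,dt .
\end{aligned}
$$

If $p>1$, then $c_{11}<0$. By (10), $X\ge0$ for all words with sufficiently small letters, and Lemma 2 applies. The case $p=1$ is covered by Theorem 1.

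If $p<1$, then $c_{11}>0$, so the one-letter word $(a)$ has negative excess for small $a>0$. By convexity and symmetry, its two optimal gaps can be taken equal. Let $\rho$ be their sum. By (9), the alternating schedule in $\mathsf S_a$ satisfies
$$
\rho J_f-\rho=\mathcal M((a))<\mu(0)+\mu(a)\le v(\rho)-\rho .
$$
Thus $J_f<V_f$ at this load, and by scaling at every load. ∎

*Proof of Corollary 2.* Since $w_p(a_p)<1$, we can choose $\zeta\in(0,\frac12]$ with $(1-\zeta)/(1+2\zeta)\ge w_p(a_p)$. If $b_0\ge1/\zeta$, then $b_1=\lceil(1+\zeta)b_0\rceil$ satisfies $b_1\le(1+2\zeta)b_0\le M$.

We have $1-(1+\gamma)^{-2}\le2C_\gamma\ln2$. The argument of $Q$ in (1) at $b_1$ is therefore at least $\frac\zeta2\sqrt{\tau\ln2}$. So $w_p(\varepsilon(b_1))\ge1-\zeta$ once $\tau$ exceeds a constant depending only on $p$. Every $b\in\mathcal B$ is at least $b_0$, whence
$$
\frac{w_p(a_p)}b\le\frac{1-\zeta}{(1+2\zeta)b_0}\le\frac{w_p(\varepsilon(b_1))}{b_1}\le\frac{w_p(\varepsilon(b^*))}{b^*}.
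$$

Replace $\varepsilon$ by $\min(\varepsilon,a_p)$. By coupling, this cannot increase the cost of any schedule. By the last display, the new system has $W_p\le Mw_p(\varepsilon(b^*))/b^*$, where the right side refers to the original curve. Theorem 3 and (5) give the bound. Attainment follows as in Corollary 1. ∎

## Appendix E: Proof of Theorem 4

Let $\mathcal B=\{3,4\}$ and $\rho=17/7$. Put $\varepsilon(b)=z_b^{-p}$, with $z_3=10/7$ and $z_4=12/7$.

Keeping only the $k$-th term in the definition of $w_p$ gives
$$
\limsup_{p\to\infty}w_p(z^{-p})\le z^{k-1}/k .
$$
Use $k=2$ for $z_4$ and $k=3$ for $z_3$. A slot holds at most three attempts, of which at most two have width $4$. Hence
$$
\limsup_{p\to\infty} W_p\le2\cdot\frac67+\frac{100}{147}=\frac{352}{147}.
$$
By (5), $\liminf_{p\to\infty}V_{h^p}^{1/p}\ge357/352$.

For $\pi_p$, split the band as $4+4+3$ and run RR over all UEs on each sub-band. Offset the three rotations by $0$, $7I/17$ and $12I/17$ slots. Each UE then has a gap of $1$ between its two wide attempts, and a gap of $5/7$ on each side of its narrow attempt.

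For a window of length $y$, let $Z$ be the product of $z_b$ over its interior attempts. We claim that $y\le Z$:

- For one gap, $y\le1=Z$.
- For two gaps, $y=Z\in\{10/7,\,12/7\}$.
- For three gaps, $y=119/49$ and $Z\ge120/49$.
- Each further gap multiplies $y$ by at most $24/17$, and $Z$ by at least $10/7>24/17$.

The weight of a window is at most $Z^{-p}$. Summing over the windows that start in one period, we obtain for $p\ge1$
$$
(p+1)\rho\,J_{h^p}(\pi_p)\le\sum y\,(y/Z)^p\le\sum y^2/Z<\infty .
$$
The last sum does not depend on $p$, so $\limsup_{p\to\infty}J_{h^p}(\pi_p)^{1/p}\le1$. Together with the bound on $V_{h^p}$, this proves the theorem. ∎
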